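# Uniform in bandwidth consistency of kernel tail index estimators under strong mixing: the exceptional sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Dony and Mason showed that kernel estimators of the tail index of i.i.d. Pareto-type data are consistent uniformly over a range of bandwidths. We determine how far this extends to stationary data, for bounded, non-increasing kernels with compact support. Suppose that the data are strongly mixing, at any rate, and that the tail empirical measure is consistent along one bandwidth sequence with $a_n\downarrow0$ and $na_n\uparrow\infty$. We prove that the estimators are then consistent uniformly on $[a_n,b_n]$, for every $b_n\to0$, provided the sample size avoids a set which meets a zero proportion of the dyadic blocks. On polynomial bandwidth ranges this is exact: along any infinite set of this kind the uniform error diverges for some mixing Markov chain with Pareto marginals, although every non-random intermediate bandwidth sequence is consistent. Two further examples show that strong mixing cannot be replaced by mixing in the ergodic sense, and that consistency of the tail empirical measure cannot be replaced by consistency of the estimators.

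**Keywords** Tail index · Hill estimator · Uniform in bandwidth consistency · Strong mixing · Ratio limit theorem · St. Petersburg game

**AMS 2000 Subject Classification** 62G32 · 60G10

## 1 Introduction

Let $(Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence whose marginal tail $\bar F=1-F$ satisfies, for some $\tau>0$,

$$\lim_{y\to\infty}\bar F(xy)/\bar F(y)=x^{-1/\tau},\quad x>0.\tag{$F.\tau$}$$

We speak of *Pareto marginals* when $\bar F(y)=y^{-1/\tau}$ for $y\ge1$. Write $Y_{1:n}\le\dots\le Y_{n:n}$ for the order statistics of $Y_1,\dots,Y_n$, and put $Y_{0:n}=0$. The kernel estimator of Csörgő et al. (1985) is

$$\hat\tau_{n,h}=\frac{\sum_{j=1}^n\frac j{nh}K\left(\frac j{nh}\right)\{\log(Y_{n-j+1:n}\vee1)-\log(Y_{n-j:n}\vee1)\}}{\frac1{nh}\sum_{j=1}^nK\left(\frac j{nh}\right)}=:\frac{\phi_{n,h}}{\kappa_{n,h}}.$$

Throughout, a *kernel* is a function on $[0,\infty)$ with the following properties.

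(K.i) $0\le K\le\kappa$, and $K$ vanishes outside $[0,M]$, for some finite $\kappa$ and $M$.

(K.ii) $K$ is non-increasing and has integral one.

The indicator of $[0,1]$, with $h=k/n$, gives the estimator $\hat a_{n,k}$ of Hill (1975).

Call a non-random sequence $h_n$ *intermediate* if $h_n\to0$ and $nh_n\to\infty$. For i.i.d. data, $\hat\tau_{n,h_n}$ is consistent along all such sequences. To cover bandwidths chosen from the data, Dony and Mason (2010) studied

$$D_n(a,b)=\sup_{a\le h\le b}|\hat\tau_{n,h}-\tau|.$$

For i.i.d. data and kernels that are Hölder continuous on $[0,M]$, they proved that $D_n(a_n,b_n)\to_{\mathbb P}0$ if

$$na_n/(\log n)^2\to\infty\quad\text{and}\quad b_n\to0.\tag{1}$$

For Hill's estimator, Bhattacharya et al. (2020, Theorem 2.2) later obtained consistency along all random intermediate sequences. In that i.i.d. setting, uniformity therefore requires nothing beyond the conditions for a single bandwidth sequence.

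For dependent data, consistency is usually derived from that of the tail empirical measure. Put $N_n(y)=\#\{1\le i\le n:Y_i>y\}$ and $Q(p)=\inf\{y:\bar F(y)\le p\}$. We say that (T) holds along an intermediate sequence $h_n$ if

$$\frac{N_n(xQ(h_n))}{nh_n}\xrightarrow{\mathbb P}x^{-1/\tau},\quad x>0.\tag{T}$$

Resnick and Stărică (1995, 1998) showed that this makes Hill's estimator consistent, and verified it in many time series models; see also Hsing (1991). It likewise gives $\hat\tau_{n,h_n}\to_{\mathbb P}\tau$ for every kernel (Lemma 2 below). We ask whether it gives uniformity in bandwidth as well.

The answer involves the following sets. Call $E\subset\mathbb N$ *thin* if

$$\{m:E\cap[2^m,2^{m+1})\ne\emptyset\}$$

has density zero in $\mathbb N$. A thin set has logarithmic density zero, but its upper natural density may be one. We denote by $\alpha(m)\le\beta(m)$ the coefficients of strong mixing and of absolute regularity (see Bradley 2005). Our main result consists of the next two theorems.

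**Theorem 1** *Let $(Y_i)$ be stationary and strongly mixing, and assume $(F.\tau)$. Suppose that (T) holds along a sequence with $a_n\downarrow0$ and $na_n\uparrow\infty$. Then there is a thin set $E$ such that, for every kernel and every $b_n\to0$ with $b_n\ge a_n$,*

$$D_n(a_n,b_n)\xrightarrow{\mathbb P}0\quad\text{as }n\to\infty,\ n\notin E.$$

**Theorem 2** *Let $\tau>0$ and $0<\gamma_1<\gamma_2<1$, and let $E$ be an infinite thin set. There is a stationary, absolutely regular Markov chain $(Y_i)$ with Pareto marginals such that (T) holds along every intermediate sequence, while for every kernel*

$$D_n(n^{-\gamma_2},n^{-\gamma_1})\xrightarrow{\mathbb P}\infty\quad\text{as }n\to\infty,\ n\in E.$$

Thus, under strong mixing and (T), the infinite sets along which the uniform error over a polynomial range can diverge are exactly the thin ones. A mixing rate removes the exceptional set, but only above a threshold.

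**Theorem 3** *Let $\tau>0$ and $r\ge1$, and let $a_n\le b_n$ be intermediate sequences with $b_n/a_n\to\infty$.*

(a) *Suppose that $\liminf na_n/(\log n)^r>0$. Let $(Y_i)$ be stationary and satisfy $(F.\tau)$, (T) along $a_n$, and $\alpha(m)=O(\exp(-\theta m^{1/r}))$ for some $\theta>0$. Then $D_n(a_n,b_n)\to_{\mathbb P}0$ for every kernel.*

(b) *Suppose that $\liminf na_n/(\log n)^r=0$. Then there is a stationary Markov chain with Pareto marginals and $\beta(m)=O(\exp(-\theta m^{1/r}))$ for some $\theta>0$, such that (T) holds along every intermediate sequence, but $D_n(a_n,b_n)\to_{\mathbb P}\infty$ along a subsequence, for every kernel.*

For $r=2$, the critical order is the $(\log n)^2$ of Eq. 1. Our last theorem shows that the natural weakening of either hypothesis of Theorem 1 allows divergence along the full sequence of sample sizes.

**Theorem 4** *Let $\tau>0$.*

(a) *There is a stationary, absolutely regular sequence satisfying $(F.\tau)$ such that, for every kernel, $\hat\tau_{n,h_n}\to_{\mathbb P}\tau$ along every intermediate sequence, but*

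$$D_n\big((\log n)^3/n,\ n^{-1/2}\big)\xrightarrow{\mathbb P}\infty.$$

(b) *There is a stationary sequence with Pareto marginals, which is a factor of an i.i.d. sequence and hence mixing in the ergodic sense, with the following properties. Condition (T) holds along every intermediate sequence, and $\sqrt{k_n}(\hat a_{n,k_n}-\tau)\to_dN(0,\tau^2)$ whenever $k_n\to\infty$ and $k_n/n\to0$. Nevertheless, $D_n(n^{-\gamma_2},n^{-\gamma_1})\to_{\mathbb P}\infty$ for every kernel and all $0<\gamma_1<\gamma_2<1$.*

Uniform results for dependent data are available under quantitative assumptions. Drees (2000) obtained weighted approximations of tail processes from conditions on the $\beta$-mixing rate and on the clustering of exceedances. J. B. Hill (2010) proved a form of uniform consistency when the extremes form a mixingale. Theorem 1 uses neither a rate nor a variance bound. We know of no earlier example for these estimators that separates uniform consistency from consistency along all intermediate sequences.

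Section 2 discusses data-dependent bandwidths. Section 3 contains the ratio limit theorem behind Theorem 1. The positive results are proved in Section 4, and the examples are constructed in Sections 5 and 6.

## 2 Application to data-dependent bandwidths

Let $\hat h_n$ be a function of $Y_1,\dots,Y_n$. Suppose first that $\log(\hat h_n/h_n)$ is bounded in probability, where (T) holds along $h_n$. Lemma 2, applied to the ranges $[h_n/C,Ch_n]$, gives $\hat\tau_{n,\hat h_n}\to_{\mathbb P}\tau$ without any mixing assumption. This covers the plug-in bandwidth $Cn^{-1/3}\tilde\tau^{-2/3}$ discussed by Dony and Mason (2010), when the pilot estimator $\tilde\tau$ is consistent.

Wider ranges arise when the second order parameter $\rho$ is also estimated. If $\tilde\rho$ is only known to lie in a compact subset of $(0,\infty)$, then $n^{-1/(2\tilde\rho+1)}$ is only known to lie in a range $[n^{-\gamma_2},n^{-\gamma_1}]$. Under strong mixing and (T) along $n^{-\gamma_2}$, Theorem 1 makes every rule with values in this range consistent off a thin set. That set depends on neither the rule nor the kernel.

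No better statement holds for all rules at once. For fixed $n$, the estimators $\hat\tau_{n,h}$ are linear forms in the $n$ log-spacings, so the supremum in $D_n$ may be restricted to a countable set of bandwidths. There is consequently a measurable rule whose error is at least $D_n/2$, and in our examples that error diverges. We do not claim that any particular published rule fails in these examples. They show that, once $b_n/a_n\to\infty$, the property $\hat h_n\in[a_n,b_n]$ does not by itself justify a rule, even for a geometrically mixing Markov chain on which every intermediate sequence works.

## 3 A ratio limit result for strongly mixing sequences

Set

$$A_n(y)=\frac{N_n(y)}{n\bar F(y)},\qquad\Delta_n(a,b)=\sup\{|A_n(y)-1|:a\le\bar F(y)\le b\}.$$

Under $(F.\tau)$ we have $\bar F(xQ(h))/h\to x^{-1/\tau}$ as $h\to0$. By monotonicity, this convergence and the one in (T) are locally uniform in $x>0$. Hence (T) holds along $h_n$ if and only if

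$$\Delta_n(\eta h_n,h_n/\eta)\xrightarrow{\mathbb P}0\quad\text{for all }0<\eta<1.\tag{2}$$

The following is a dependent counterpart of the i.i.d. ratio limit theorem in probability (see Wellner 1978).

**Proposition 1** *Under the assumptions of Theorem 1 there is a thin set $E$ such that, for every $0<\eta<1$, $\Delta_n(\eta a_n,1)\to_{\mathbb P}0$ as $n\to\infty$, $n\notin E$.*

We shall show that, on most dyadic scales, two adjacent stretches of data have nearly equal ratios at all levels simultaneously. The next lemma turns such agreement into concentration. It has no dimension-dependent constant, and rests on the positive definiteness of the Gaussian kernel, as in Schoenberg (1938).

**Lemma 1** *Let $Z,Z'$ be random vectors in $\mathbb R^d$, and let $\alpha$ be the strong mixing coefficient between the $\sigma$-fields they generate. For $z\in\mathbb R$ and $0<\varepsilon\le1$,*

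$$\mathbb P\Big\{\max_j|Z_j-z|>2\varepsilon\Big\}\le\max_j\mathbb P\{|Z_j'-z|>\varepsilon\}+\frac2{\varepsilon^2}\big(\mathbb E\|Z-Z'\|^2+8\alpha\big),$$

*where $\|\cdot\|$ is the Euclidean norm.*

*Proof* Let $\tilde Z$ be a copy of $Z'$ independent of $Z$. With $\gamma$ the law $N(0,2I_d)$,

$$e^{-\|x-x'\|^2}=\int\big(\cos\langle s,x\rangle\cos\langle s,x'\rangle+\sin\langle s,x\rangle\sin\langle s,x'\rangle\big)\,\gamma(ds).$$

A function of $Z$ and a function of $Z'$, both bounded by one, have covariance at most $4\alpha$ in absolute value (Ibragimov 1962). Therefore

$$\mathbb E\big(1-e^{-\|Z-\tilde Z\|^2}\big)\le\mathbb E\big(1-e^{-\|Z-Z'\|^2}\big)+8\alpha\le\mathbb E\|Z-Z'\|^2+8\alpha.$$

As $1-e^{-\varepsilon^2}\ge\varepsilon^2/2$, the last term in the lemma bounds $\mathbb P\{\|Z-\tilde Z\|>\varepsilon\}$.

Let $j^*$ be the first index maximizing $|Z_j-z|$. If $|Z_{j^*}-z|>2\varepsilon$, then $\|Z-\tilde Z\|>\varepsilon$ or $|\tilde Z_{j^*}-z|>\varepsilon$. Since $j^*$ is independent of $\tilde Z$, the result follows. □

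*Proof of Proposition 1*

**Step 1: a telescoping sum.** Fix $\lambda>1$ and $0<\eta<1$, and put

$$y_j=\lambda^j,\qquad p_j=\bar F(y_j),\qquad\mathcal J_m=\{j\ge1:p_j\ge\eta a_{2^m}\}.$$

The sets $\mathcal J_m$ increase with $m$. Since $p_{j+1}/p_j\to\lambda^{-1/\tau}<1$ and $a_{2^m}\ge2^{-m}a_1$,

$$|\mathcal J_m|=O(m),\qquad\sum_{j\in\mathcal J_m}p_j^{-2}=O(a_{2^m}^{-2}).\tag{3}$$

Write $A_{m,j}=A_{2^m}(y_j)$, and let $m(j)$ be the least $m$ with $j\in\mathcal J_m$. Then $m(j)\to\infty$, and for large $j$

$$\eta a_{2^{m(j)}}\le p_j<\eta a_{2^{m(j)-1}}\le2\eta a_{2^{m(j)}}.$$

By Eq. 2, $A_{m(j),j}\to_{\mathbb P}1$. These variables are non-negative with mean one, so

$$\delta_j:=\mathbb E|A_{m(j),j}-1|\to0.$$

Let $A'_{m,j}$ be the analogue of $A_{m,j}$ computed from $Y_{2^m+1},\dots,Y_{2^{m+1}}$. Then $A_{m+1,j}=(A_{m,j}+A'_{m,j})/2$. By stationarity, $\mathbb E|A_{m,j}-1|$ is non-increasing in $m$. For fixed $j$ it tends to zero by the ergodic theorem. Together with $\delta_j\to0$, this gives

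$$\max_{j\in\mathcal J_m}\mathbb E|A_{m,j}-1|\to0.\tag{4}$$

Define vectors $Z_m,Z'_m$, indexed by $\mathcal J_m$, through $Z_{m,j}=e^{-A_{m,j}/2}$ and $Z'_{m,j}=e^{-A'_{m,j}/2}$. Since $Z_{m,j}Z'_{m,j}=e^{-A_{m+1,j}}$,

$$\mathbb E(Z_{m,j}-Z'_{m,j})^2=2\mathbb Ee^{-A_{m,j}}-2\mathbb Ee^{-A_{m+1,j}}.$$

By Jensen's inequality, $\mathbb Ee^{-A_{m,j}}\ge e^{-1}$. The sum over $m\ge m(j)$ therefore telescopes to at most $2\delta_j$. (This is an elementary relative of the square function bounds for ergodic averages in Jones et al. 1998.) Summing over $j$ and using Eq. 3, we get

$$\sum_{m\le\ell}\mathbb E\|Z_m-Z'_m\|^2\le2\sum_{j\in\mathcal J_\ell}\delta_j=o(\ell).\tag{5}$$

**Step 2: use of strong mixing.** Fix an integer $q$. Define $Z''_m$ like $Z'_m$, but leave the first $q$ observations of the second stretch out of the counts. Then $|Z'_{m,j}-Z''_{m,j}|\le q/(2^mp_j)$. By Eq. 3 and $na_n\to\infty$, the norm $\|Z'_m-Z''_m\|$ is bounded by a non-random null sequence.

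Apply Lemma 1 to $Z_m$ and $Z''_m$, with $z=e^{-1/2}$. By Eqs. 4 and 5,

$$\limsup_{\ell\to\infty}\frac1\ell\sum_{m\le\ell}\mathbb P\Big\{\max_{j\in\mathcal J_m}|Z_{m,j}-e^{-1/2}|>2\varepsilon\Big\}\le\frac{16\alpha(q)}{\varepsilon^2}.$$

Letting $q\to\infty$, we conclude that for all $\lambda,\eta$ and $\varepsilon$,

$$\pi_m:=\mathbb P\Big\{\max_{j\in\mathcal J_m}|A_{m,j}-1|>\varepsilon\Big\}\quad\text{has Cesàro limit }0.\tag{6}$$

**Step 3: interpolation.** Let $0<\varepsilon<1$ and $0<\eta_0\le1$. Choose an integer $s$ with $2^{-s}\le\varepsilon$, and take $\eta=2^{-s-2}\eta_0$. Choose $\lambda$ and $j_0$ so that $p_j/p_{j+1}\le1+\varepsilon$ for $j\ge j_0$. Then

$$\frac{A_n(y_{j+1})}{1+\varepsilon}\le A_n(y)\le(1+\varepsilon)A_n(y_j),\qquad y_j\le y<y_{j+1},\ j\ge j_0.\tag{7}$$

Let $m\ge s$ and $2^m\le n<2^{m+1}$. Divide $\{1,\dots,2^{m+1}\}$ into $2^{s+1}$ stretches of length $2^{m-s}$. Outside an event of probability at most $2^{s+1}\pi_{m-s}$, the ratio of each stretch is within $\varepsilon$ of one at every level $j\in\mathcal J_{m-s}$. For these $j$ it follows that $(1-\varepsilon)^2\le A_n(y_j)\le(1+\varepsilon)^2$.

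If $y$ is as in Eq. 7 and $\bar F(y)\ge\eta_0a_n$, then $p_{j+1}\ge\eta_0a_n/2\ge\eta a_{2^{m-s}}$. So both $j$ and $j+1$ belong to $\mathcal J_{m-s}$, and $|A_n(y)-1|\le7\varepsilon$. The levels $y\le y_{j_0}$ are covered by the Glivenko–Cantelli theorem for ergodic sequences. Hence, by Eq. 6, for each $k\ge1$ the sequence

$$x_m(k)=\max_{2^m\le n<2^{m+1}}\mathbb P\{\Delta_n(a_n/k,1)>1/k\}$$

has Cesàro limit zero.

The sets $\mathcal B_k=\{m:x_m(k)>1/k\}$ thus have density zero, and they increase with $k$. Choose $m_1<m_2<\cdots$ such that $|\mathcal B_k\cap[0,\ell]|\le\ell/k$ for $\ell\ge m_k$. Then $\mathcal B=\bigcup_k(\mathcal B_k\cap[m_k,\infty))$ has density zero. Moreover, $x_m(k)\le1/k$ whenever $m\notin\mathcal B$ and $m\ge m_k$. Take for $E$ the union of the blocks $[2^m,2^{m+1})\cap\mathbb N$ with $m\in\mathcal B$. □

## 4 Proofs of Theorems 1 and 3(a)

Put $g(u)=uK(u)$. Since $N_n(y)=j$ between $Y_{n-j:n}$ and $Y_{n-j+1:n}$,

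$$\phi_{n,h}=\int_1^\infty g\Big(\frac{N_n(y)}{nh}\Big)\frac{dy}y.\tag{8}$$

Monotonicity of $K$ gives $\kappa_{n,h}\le1$, and also $\kappa_{n,h}\ge1-\kappa/(nh)$ when $Mh\le1$. In particular, $\kappa_{n,h}\to1$ uniformly between any two intermediate sequences.

Fix $u_*>0$ with $K(2u_*)>0$, and set $c_K=u_*K(2u_*)$. We shall use two deterministic consequences of Eq. 8.

**(A)** *Let $z\ge(2M)^\tau$, $0<\varepsilon<1/2$ and $0<\eta<M$, and put $G(v)=N_n(zv^{-\tau})/(nh)$. If $|G(v)/v-1|\le\varepsilon$ on $[\eta,2M]$, then*

$$|\phi_{n,h}/\tau-1|\le4\varepsilon+\kappa\eta+\kappa\int_0^\eta G(v)\frac{dv}v.$$

Indeed, $\phi_{n,h}/\tau=\int_0^{z^{1/\tau}}g(G(v))v^{-1}dv$. The integrand vanishes for $v\ge2M$, where $G(v)>M$, and it is at most $\kappa G(v)/v$ on $(0,\eta)$. On $[\eta,2M]$ it lies between $(1-\varepsilon)K((1+\varepsilon)v)$ and $(1+\varepsilon)K((1-\varepsilon)v)$. The integral over this interval is therefore between $1-2\varepsilon-\kappa\eta$ and $1+4\varepsilon$.

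**(B)** *Let $L\ge1$, $z\ge1$ and $R>1$. If $L\le N_n(y)\le2L$ for $z<y<R^\tau z$, then*

$$\hat\tau_{n,h}\ge c_K\tau\log R\quad\text{for }h=L/(nu_*).$$

Indeed, $g(N_n(y)/(nh))\ge c_K$ on that interval, and $0<\kappa_{n,h}\le1$.

**Lemma 2** *Let $(Y_i)$ be stationary and satisfy $(F.\tau)$, and let $a_n\le b_n$ be intermediate. Suppose that, along an infinite set of $n$, $\Delta_n(\eta a_n,b_n/\eta)\to_{\mathbb P}0$ for every $0<\eta<1$. Then $D_n(a_n,b_n)\to_{\mathbb P}0$ along that set.*

*Proof* Fix small $\varepsilon,\eta>0$ and put $\bar G_h(v)=\bar F(Q(h)v^{-\tau})/h$. As $h\to0$, we have $\bar G_h(v)\to v$ locally uniformly, and $\int_0^\eta\bar G_h(v)v^{-1}dv\to\eta$ by Karamata's theorem.

Let $z_n=Q(a_n)\eta^{-\tau}$. With probability tending to one, $|A_n(y)-1|\le\varepsilon/2$ for all $y\in[Q(b_n)(2M)^{-\tau},z_n]$. On this event and for large $n$, statement (A) applies to every $h\in[a_n,b_n]$ with $z=Q(h)$, and

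$$\int_0^\eta G(v)\frac{dv}v\le2\int_0^\eta\bar G_h(v)\frac{dv}v+\frac1{\tau na_n}\int_{z_n}^\infty N_n(y)\frac{dy}y.$$

The last term does not depend on $h$, and its expectation tends to $\eta$. Apply Markov's inequality, and let $\varepsilon$ and $\eta$ tend to zero. □

*Proof of Theorem 1* Combine Proposition 1 with Lemma 2. □

*Proof of Theorem 3(a)* We have $\alpha(m)\le n^{-2}$ once $m$ exceeds a constant times $(\log n)^r$. Hence, for $p=\bar F(y)\ge1/n$,

$$\operatorname{Var}N_n(y)\le np+2n\sum_{m=1}^n(p\wedge\alpha(m))\le Cnp(\log n)^r.$$

Take $\varepsilon$, $y_j$ and $p_j$ as in Eq. 7, and let $\Lambda>1$. Chebyshev's inequality and the geometric decay of $p_j$ give, for large $n$,

$$\sum_{j:\,p_j\ge\Lambda a_n/2}\mathbb P\{|A_n(y_j)-1|>\varepsilon\}\le\frac{C'(\log n)^r}{\Lambda na_n}\le\frac{C''}\Lambda,$$

where $C''$ does not depend on $\Lambda$. By Eq. 7 and the Glivenko–Cantelli theorem,

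$$\limsup_{n\to\infty}\mathbb P\{\Delta_n(\Lambda a_n,1)>3\varepsilon\}\le C''/\Lambda.$$

On the other hand, $\Delta_n(\eta a_n,\Lambda a_n)\to_{\mathbb P}0$ by Eq. 2. Letting $\Lambda\to\infty$ shows that $\Delta_n(\eta a_n,1)\to_{\mathbb P}0$, and Lemma 2 applies. □

## 5 Proofs of Theorems 2 and 3(b)

Regenerative sequences with rare long runs are a classical source of counterexamples; see Smith (1988) and Doukhan et al. (1994). Here the runs are spread over many levels. Each level is then rarely affected, but with high probability some level is.

Consider a sequence obtained by joining i.i.d. finite strings, called *runs*, of lengths $L_1,L_2,\dots\ge1$ with mean $c<\infty$. An independent initial run, numbered $0$, makes the sequence stationary. We need two facts.

(R.i) The number of runs completed by time $n$ is almost surely asymptotic to $n/c$. Only the runs $0,\dots,n$ can meet $\{1,\dots,n\}$.

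(R.ii) Let $\sigma\ge1$ be the index of the first run with a given property of probability $\pi>0$. Then $\mathbb E(L_1+\dots+L_\sigma)=c/\pi$. Moreover, run $\sigma$ is independent of the collection formed by $\sigma$ and all the other runs.

These follow from the law of large numbers, Wald's identity, and conditioning on $\sigma$.

**Proposition 2** *Let $n_l\to\infty$ be integers, let $R_l\to\infty$, and let $J_l$ be finite non-empty sets of positive integers. Put $a_l^*=2^{-\max J_l}$ and $b_l^*=R_l^32^{-\min J_l}$. Assume that $n_la_l^*\to\infty$, $b_l^*\to0$ and*

$$d_j:=\sum_{l:\,j\in J_l}R_l^3/|J_l|\to0\quad\text{as }j\to\infty.$$

*Then there is a stationary, absolutely regular Markov chain with Pareto marginals which satisfies (T) along every intermediate sequence and, for every kernel,*

$$\min_{n_l\le n\le2n_l}D_n(a_l^*,b_l^*)\xrightarrow{\mathbb P}\infty.\tag{9}$$

*If in addition $n_l\ge2^l$ and $n_lb_l^*\le(\log n_l)^r$ for large $l$, where $r\ge1$, then $\beta(m)=O(\exp(-\theta m^{1/r}))$ for some $\theta>0$.*

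*Proof* **The chain.** Each $j$ belongs to finitely many $J_l$. After discarding finitely many $l$, we may assume that $d_j\le1/4$, $R_l\ge2$ and $n_la_l^*\ge1$ throughout, and that the additional assumptions, if made, hold for all $l$.

For $j\in J_l$, choose disjoint half-open intervals $I_{l,j}\subset(2^{-j-1},2^{-j})$ of length $2^{-j-1}R_l^3/|J_l|$. Cut $I_{l,j}$ into

$$\mu_{l,j}=\lceil R_l^2n_l2^{-j}\rceil\le2R_l^2n_l2^{-j}$$

equal pieces. The Lebesgue measure of the union $S$ of all the intervals satisfies

$$|S|\le1/8,\qquad|S\cap(0,p)|=o(p)\quad\text{as }p\to0.\tag{10}$$

Let $B$ consist of $(0,1)\setminus S$ and the first piece of every interval.

Define a Markov chain $(U_i)$ on $(0,1)$ as follows. From a piece that is not the last of its interval, move by translation to the next piece. From any other point, start a new run at an independent uniform point of $B$. The points from which a new run is started have total measure $|B|$, so Lebesgue measure is invariant. Take the stationary version and put $Y_i=U_i^{-\tau}$.

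The mean run length is $c=1/|B|\le8/7$. A run visits a set $A$ on average $c|A|$ times.

**Condition (T).** Let $p_n$ be intermediate. By Eq. 10, the number of visits to $S\cap(0,p_n)$ up to time $n$ has mean $o(np_n)$. Visits to $(0,p_n)\setminus S$ are runs of length one. For fixed $t>0$, their number among the first $\lfloor tn\rfloor$ runs is binomial with mean asymptotic to $tcnp_n$. Taking $t$ just above and just below $1/c$, we get from (R.i) that $N_n(p_n^{-\tau})/(np_n)\to_{\mathbb P}1$. This proves (T) along every intermediate sequence.

**Proof of Eq. 9.** A run lies in $\bigcup_{j\in J_l}I_{l,j}$ with probability

$$c\sum_{j\in J_l}|I_{l,j}|/\mu_{l,j}\ge R_l/(4n_l).$$

By (R.ii), the first such run $\sigma$ ends before time $n_l$ with probability tending to one. Let $I_{l,j}$ be its interval, and put $p=2^{-j}$ and $L=\mu_{l,j}$.

Let $W(v)$ count the visits to $(0,v)$ made by the runs $1,\dots,2n_l$ other than $\sigma$. For non-random $v$ we have $\mathbb EW(v)\le2cn_lv\le3n_lv$. The independence in (R.ii) therefore gives

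$$\mathbb P\{W(R_lp)>L\}\le3/R_l.$$

The initial run avoids $(0,b_l^*)$ with probability tending to one. Consequently, with probability tending to one,

$$L\le N_n(v^{-\tau})\le2L\quad\text{for }p<v<R_lp\text{ and }n_l\le n\le2n_l.$$

By (B), $\hat\tau_{n,h}\ge c_K\tau\log R_l$ at $h=L/(nu_*)$. This bandwidth lies between $R_l^2p/(2u_*)$ and $2R_l^2p/u_*$, and hence in $[a_l^*,b_l^*]$ for large $l$.

**Mixing.** We use the Banach algebra approach to renewal sequences, which goes back to Erdős et al. (1949). Let $\mu(x)=\mu_{l,j}$ on $I_{l,j}$ and $\mu(x)=1$ off $S$. We first choose a submultiplicative weight $w$ with

$$c\int_Sw(\mu(x))\,dx<1.\tag{11}$$

In general we take $w\equiv1$. Under the additional assumptions we take $w(t)=\exp(\theta t^{1/r})$. In that case $\mu_{l,j}\le n_lb_l^*\le(\log n_l)^r$, and $\sum_j|I_{l,j}|\le b_l^*\le(\log n_l)^r/n_l$. The integral is thus at most $\sum_l(\log n_l)^rn_l^{\theta-1}$, which is finite for $\theta=1/2$. By dominated convergence, Eq. 11 holds for small $\theta>0$.

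Put $\Gamma_s=\mathbb P\{L_1>s\}$. Then $\Gamma_0=1$, and by Eq. 11

$$\sum_{s\ge1}w(s)\Gamma_s\le\mathbb E[L_1w(L_1);L_1>1]<1.$$

So $\Gamma$ is invertible in the convolution algebra $\ell^1(w)$.

Let $\nu_t$ be the probability that a run starts at time $t$, given that one starts at time $0$, and set $\nu_t=0$ for $t<0$. Since $\sum_s\nu_{t-s}\Gamma_s=1$ for $t\ge0$, the inverse of $\Gamma$ is $(\nu_t-\nu_{t-1})_{t\ge0}$. Its sum is $1/c$. Hence $\varepsilon_t=|c\nu_t-1|$ tends to zero as $t\to\infty$, and $\varepsilon_t\le C/w(t\vee0)$ for all $t\in\mathbb Z$.

From the state $x$, the next run starts after a non-random number $e(x)\le\mu(x)$ of steps. If a run starts at time $0$, then $U_t$ has density $c\nu_{t-s(x')}$ at $x'$. Here $s(x')<\mu(x')$ is the number of pieces preceding that of $x'$, with $s=0$ off $S$. For a stationary Markov chain, $\beta(m)$ is the mean total variation distance between the $m$-step transition law and the invariant law. Therefore

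$$\beta(m)\le\int_0^1\!\!\int_0^1\varepsilon_{m-e(x)-s(x')}\,dx'\,dx,$$

where the inner integral equals one if $m<e(x)$. The right side tends to zero by dominated convergence. By submultiplicativity, it is also at most $C\big(\int_0^1w(\mu(x))dx\big)^2/w(m)$. □

*Proof of Theorem 2* Let $m_1<m_2<\cdots$ index the dyadic blocks that meet $E$. Thinness means that $l/m_l\to0$. Choose $\gamma_1<\gamma_1'<\gamma_2'<\gamma_2$, and for large $l$ put

$$n_l=2^{m_l},\qquad J_l=\mathbb Z\cap[\gamma_1'm_l,\gamma_2'm_l],\qquad R_l^3=(m_l/l)^{1/2}.$$

If $j\in J_l$, then $j\le m_l\le j/\gamma_1'$. In particular, $l\le\ell(j):=\#\{i:m_i\le j/\gamma_1'\}=o(j)$. Thus

$$d_j\le C\sum_{l\le\ell(j)}(lj)^{-1/2}\le2C\sqrt{\ell(j)/j}\to0.$$

For large $l$ and $n_l\le n\le2n_l$, we have $[a_l^*,b_l^*]\subset[n^{-\gamma_2},n^{-\gamma_1}]$. Now apply Proposition 2. □

*Proof of Theorem 3(b)* Let $b_n'=b_n\wedge((\log n)^r/n)$. Choose $n_l\ge2^l$ such that $\Lambda_l=b'_{n_l}/a_{n_l}\to\infty$ and $b'_{n_{l+1}}<a_{n_l}$. For large $l$ put

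$$J_l=\{j:a_{n_l}\le2^{-j}\le\Lambda_l^{1/2}a_{n_l}\},\qquad R_l=|J_l|^{1/4}.$$

The sets $J_l$ are disjoint, so $d_j=1/R_l$ on $J_l$ and $d_j=0$ off their union. Since $|J_l|$ is of order $\log\Lambda_l$, we have $R_l\to\infty$ and eventually $[a_l^*,b_l^*]\subset[a_{n_l},b'_{n_l}]$. Both parts of Proposition 2 apply. □

## 6 Proof of Theorem 4

In both examples $Y_i\ge1$. Raising the data to a positive power then multiplies $\hat\tau_{n,h}$ by that power, so we take $\tau=1$.

*Proof of part (a)* The example is modelled on the St. Petersburg game, which obeys a weak law of large numbers (Feller 1945) but no strong one (Chow and Robbins 1961).

Let $\xi_i,\xi_i'$, $i\ge1$, be independent with tail $1/y$, $y\ge1$. Run $i$ consists of the value $\xi_i$ repeated

$$L_i=\lfloor\xi_i\wedge\xi_i'\rfloor$$

times. Since $\mathbb P\{L_1\ge s\}=s^{-2}$, the mean $c$ is finite and $\mathbb P\{L_1=1\}>0$. The current value and the remaining length of the run form an aperiodic, positive recurrent Harris chain. The stationary sequence is therefore absolutely regular (Bradley 2005, Section 3).

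For $y\ge1$ and integers $T\ge1$,

$$\mathbb E[L_1\wedge T;\xi_1>y]=\sum_{s\le T}\frac1{s(s\vee y)}=\frac{\log(y\wedge T)+O(1)}y,\tag{12}$$

$$\mathbb E[(L_1\wedge T)^2;\xi_1>y]\le\frac{2T}y,\qquad\mathbb P\{L_1>T,\xi_1>y\}\le\frac1{Ty},\tag{13}$$

with a uniform $O(1)$. Letting $T\to\infty$ in Eq. 12 gives $\bar F(y)\sim(\log y)/(cy)$, so $(F.\tau)$ holds.

**Non-random bandwidths.** Let $h_n$ be intermediate and $k=nh_n$. For large $n$, the intermediate value theorem provides $z_n\in[e,n]$ such that

$$k=q\ell/c,\quad\text{where }q=n/z_n\text{ and }\ell=\log(z_n\wedge q).$$

Here $k\to\infty$ forces $q\to\infty$, and then $k/n\to0$ forces $z_n\to\infty$. Put $T=\lceil q\sqrt\ell\,\rceil$, so that $\log(z_n\wedge T)\sim\ell\to\infty$.

By Eq. 13, with probability tending to one, none of the runs $1,\dots,n$ has both a value above $z_n/(2M)$ and a length above $T$. The value of the initial run is eventually below $z_n/(2M)$. For fixed $t,v>0$, the sum

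$$\sum_{i\le tn}(L_i\wedge T)\mathbf I\{\xi_i>z_n/v\}$$

has mean asymptotic to $tcvk$ and variance $O(qT)=o(k^2)$. By (R.i) and monotonicity, $G(v)=N_n(z_n/v)/k$ therefore tends to $v$ in probability, uniformly on $[\eta,2M]$, for each $0<\eta<1\wedge M$.

On the same event, Eq. 12 bounds $\int_0^\eta G(v)v^{-1}dv$ by a variable with expectation at most

$$\frac qk\int_0^\eta\big(\log(z_n\wedge T)+\log(1/v)+O(1)\big)\,dv=c\eta+o(1).$$

Statement (A) now yields $\hat\tau_{n,h_n}\to_{\mathbb P}1$.

**The supremum.** Fix $R>1$. The variable $q_i=n/\xi_i$ is uniform on $(0,n)$. Let $\sigma$ be the first run with

$$(\log n)^3\le q_i\le n^{1/4}\quad\text{and}\quad R^2q_i\log q_i\le\xi_i'\le2R^2q_i\log q_i.$$

The probability $\pi$ of this property satisfies

$$n\pi=\int_{(\log n)^3}^{n^{1/4}}\frac{dq}{2R^2q\log q}\to\infty.$$

By (R.ii), run $\sigma$ ends before time $n$ with probability tending to one. For large $n$ we have $\xi'_\sigma<\xi_\sigma$, so its length is $L=\lfloor\xi_\sigma'\rfloor$.

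Let $W$ be the total length of those runs $1,\dots,n$, other than $\sigma$, whose values exceed $\xi_\sigma/R$. Condition on run $\sigma$, and use (R.ii) and Eqs. 12 and 13 with $T=\lceil q_\sigma^2\rceil$. The conditional probability that $W>L$ is at most

$$\frac{Rq_\sigma}T+\frac{Rq_\sigma(2\log q_\sigma+O(1))}L\le\frac2R+o(1).$$

So, with probability at least $1-2/R-o(1)$, we have $L\le N_n(y)\le2L$ for $\xi_\sigma/R<y<\xi_\sigma$. By (B), $\hat\tau_{n,h}\ge c_K\log R$ at $h=L/(nu_*)$. This bandwidth lies in $[(\log n)^3/n,n^{-1/2}]$ for large $n$. As $R$ is arbitrary, part (a) follows. □

*Proof of part (b)* We rearrange an i.i.d. standard exponential sequence $(\omega_i)_{i\in\mathbb Z}$. Write $P$ for the law of $\omega_0$. For $j\ge1$, define the *band* $B_j$ and a subset $C_j$ by

$$B_j=(j^2,(j+1)^2],\qquad C_j=(j^2+\zeta_j,\ j^2+j+\tfrac12].$$

We choose $\zeta_j\in(0,1)$ so that $\omega_0$ has the same conditional mean $\bar\omega_j$ on $C_j$ as on $B_j$, and hence also on $B_j\setminus C_j$. With $f(t)=\mathbb E(\omega_0\mid\omega_0\le t)$, the requirement reads

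$$\zeta_j+f(j+\tfrac12-\zeta_j)=f(2j+1).$$

Since $f$ increases continuously to one, a solution exists and $\zeta_j\to0$. Consequently

$$P(B_j\setminus C_j)/P(B_j)\to0.\tag{14}$$

For each $j$, split $\mathbb Z$ into *$j$-blocks* by cutting between neighbouring integers with probability $e^{-j^3}$. Then mark each $j$-block with probability $j^{-1/2}$. All these choices are made independently.

In a marked $j$-block, permute the values belonging to $B_j$ among their positions so that those in $C_j$ come first. Keep the order within each of the two groups. Call the resulting sequence $(X_i)$, and put $Y_i=e^{X_i}$. This is a factor of an i.i.d. sequence, since the mark of a block can be read from a variable attached to its left endpoint.

We have $X_i=\omega_{s(i)}$ for a random bijection $s$ of $\mathbb Z$ whose construction commutes with shifts. The mass transport argument (see Häggström 1997) gives

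$$\mathbb P\{X_0\in A\}=\sum_i\mathbb P\{s(0)=i,\omega_i\in A\}=\sum_i\mathbb P\{s(-i)=0,\omega_0\in A\}=P(A).$$

So the marginals are Pareto. The same computation applies to the sequence $(X_i^*)$ obtained by marking every block.

**Non-random bandwidths.** The rearrangement leaves each position in its band. Unless a $j$-block containing $1$ or $n$ is marked, the samples $X_1,\dots,X_n$ and $\omega_1,\dots,\omega_n$ contain the same values in $B_j$. This exception has probability at most $2j^{-1/2}$. Hence the two samples have equal exceedance counts, with probability tending to one, at any non-random level tending to infinity. Condition (T) follows from the i.i.d. case.

Now let $k\to\infty$ and $k/n\to0$, and define $j\to\infty$ by $\log(n/k)\in B_j$. With probability tending to one, $\omega_{n-k:n}$ lies in $B_{j-1}\cup B_j\cup B_{j+1}$, and the two samples contain the same values in these three bands. The Hill estimators based on $e^{X_i}$ and on $e^{\omega_i}$ then differ by

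$$\frac1k\sum_{i=1}^n\psi(X_i)-\frac1k\sum_{i=1}^n\psi(\omega_i),$$

where $\psi(x)=x-\bar\omega_l$ for $x\in B_l$ with $l\ge j+2$, and $\psi=0$ elsewhere.

Condition on the cuts, on the marks, and on which of the sets $(0,1]$, $C_l$, $B_l\setminus C_l$ contains each $\omega_i$. This determines $s$ and leaves the $\psi(\omega_i)$ independent and centred. Each of the two sums therefore has second moment

$$n\mathbb E\psi^2(\omega_0)\le2ne^{-(j+2)^2}\le2ke^{-2j-3}=o(k).$$

The two estimators thus differ by $o_{\mathbb P}(k^{-1/2})$. By Rényi's representation, the second is distributed as a mean of $k$ independent standard exponential variables. The central limit theorem follows.

**The supremum.** Choose $\gamma_1<\gamma_1'<\gamma_2'<\gamma_2$, and let

$$\mathcal I_n=\{j:\gamma_1'\log n\le(j+1)^2\le\gamma_2'\log n\}.$$

The events that the $j$-block containing $1$ is marked are independent of each other, and jointly independent of the cuts and of $(\omega_i)$. Since $\sum_{j\in\mathcal I_n}j^{-1/2}\to\infty$, one of them occurs for some $j\in\mathcal I_n$ with probability tending to one. Condition on the least such $j$.

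The following events depend only on the cuts and on $(\omega_i)$:

1. The integers $1,\dots,2n$ lie in a single $j$-block.
2. The count $L=\#\{1\le i\le n:\omega_i>(j+1)^2\}$ is within a factor two of $ne^{-(j+1)^2}$.
3. At least $nP(B_j)/2$ of $\omega_{n+1},\dots,\omega_{2n}$ lie in $B_j$.
4. Fewer than $nP(B_j)/2$ of $X^*_{n+1},\dots,X^*_{2n}$ lie in $B_j\setminus C_j$.

Their probabilities tend to one uniformly in $j\in\mathcal I_n$. For the first, this holds because $2ne^{-j^3}\to0$. The second and third follow from Chebyshev's inequality, and the fourth from Markov's inequality and Eq. 14.

On these events, some position in $(n,2n]$ carries a value from $C_j$ after the rearrangement. Since such values come first in the block, none of $X_1,\dots,X_n$ lies in $B_j\setminus C_j$. Hence $N_n(e^x)=L$ for $j^2+j+\frac12<x<(j+1)^2$.

By (B), $\hat\tau_{n,h}\ge c_K(j+\frac12)$ at $h=L/(nu_*)$, which lies in $[n^{-\gamma_2},n^{-\gamma_1}]$ for large $n$. As $\min\mathcal I_n\to\infty$, the proof is complete. □
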